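\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\Nat}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\CLOS}{CLOS}
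\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\Bin}{Bin}

\title{Deterministic Proper Positive-Only Learning\\Has Infinitely Many Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive-only learning, the learner sees an unordered sample from the positive region of a target concept and pays for errors of both signs. Recent work showed that deterministic proper learnability in this model can be independent of ZFC, characterized it on domains of cardinality less than $\aleph_\omega$, and asked for the optimal sample complexity. We determine this sample complexity, up to constant factors, for every class on every domain of cardinality less than $\beth_\omega$, which includes all Euclidean spaces.

The answer depends on one parameter, the largest $p$ such that the closure of any $p$ positive examples is a hypothesis. The optimal expected error is $\Theta(n^{-p/(p+2)})$. Thus the rates $n^{-1/3},n^{-1/2},n^{-3/5},\ldots,n^{-1}$ all occur, and a nontrivial learnable class has no other rate. The same parameter gives the full trade-off between samples and random bits. Over learnable classes of VC dimension $d$, the worst-case deterministic sample complexity is $\Theta(d^2/(\eps^3\delta^2))$; the previous bound was exponential in $d$. Finally, the classification fails on every domain of cardinality at least $\beth_\omega$. As a result, there are classes that ZFC proves learnable but whose optimal exponent is independent of ZFC.
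\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

In the PAC model \cite{Val84}, all learnable classes are learned at essentially the same speed. Apart from degenerate cases, a class of finite VC dimension has optimal expected error $\Theta(1/n)$ on $n$ examples, and the class affects only the constant \cite{EHKV89,HLW94}. The same is true when only positive examples are available, provided that the learner may output any classifier \cite{Han24}. We show that it is far from true when a positive-only learner must be proper and has limited randomness.

Let $\cH$ be a class of subsets of a domain $\cX$, let $\ell\in\cH$ be an unknown target, and let $\cD$ be an unknown distribution on $\cX$. Write $\cD_+$ for $\cD$ conditioned on $\ell$. Learning from $\cD_+$ alone goes back to Natarajan \cite{Nat87}. We study its quantitative form.

\begin{problem}[Optimal proper positive-only learning]\label{prob:main}
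A learner receives a multiset of $n$ independent draws from $\cD_+$ and $b\ge0$ random bits. It must output some $h\in\cH$, and its error is $\cD(h\triangle\ell)$. For each class $\cH$, determine the smallest error that can be guaranteed for all $\ell$ and $\cD$.
\end{problem}

The central object in this model is the \emph{closure} of the sample, the intersection of all hypotheses that contain it. The closure has no false positives, but a proper learner can output it only when it belongs to $\cH$. Ben-David, Mansouri, Mehrotra, and Zampetakis \cite{BMMZ26} proved that a randomized proper learner exists exactly when $\cH$ has finite VC dimension and is \emph{uniformly exterior separable}. The second condition says that every closure is approximated, at each point, by a random consistent hypothesis. We call such classes \emph{admissible}.

Ben-David, Mansouri, and Mehrotra \cite{BMM26} then studied the deterministic case $b=0$. They found a class whose learnability is independent of ZFC. They also showed that, when $|\cX|<\aleph_\omega$, an admissible class is deterministically learnable if and only if the closure of each positive point is a hypothesis. Their learner has expected error $O(2^dn^{-1/3})$ in VC dimension $d$. This is much larger than the improper rate, and they left the following question open.

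\begin{quote}
\centering\emph{How many samples does deterministic proper positive-only learning require?}
\end{quote}

\subsection{Our Contributions}

We answer this question class by class, and for every number of random bits. The answer holds in ZFC on all domains of cardinality less than $\beth_\omega$. These include $\R^d$ and every set obtained from it by finitely many power sets. By comparison, ZFC does not prove that $|\R|<\aleph_\omega$.

\begin{definition}[Proper closure number]\label{def:p}
The \emph{proper closure number} $p(\cH)\in\{0,1,\ldots,\infty\}$ is the supremum of the integers $p$ with the following property: if a nonempty set of at most $p$ points lies in some hypothesis, then its closure belongs to $\cH$.
\end{definition}

The condition of \cite{BMM26} is $p(\cH)\ge1$. A class is \emph{trivial} if its members are pairwise disjoint, in which case one example identifies the target.

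\begin{informaltheorem}[The Rate of Every Class; see Theorem~\ref{thm:rates}]\label{inf:rates}
Let $\cH$ be a nontrivial admissible class on a domain of cardinality less than $\beth_\omega$, and let $p=p(\cH)$. The optimal expected error in Problem~\ref{prob:main} is
\[
 \Theta\Bigl(\frac1n+\bigl(4^b\,n^p\bigr)^{-1/(p+2)}\Bigr).
\]
In particular, the optimal deterministic rate is $\Theta(n^{-p/(p+2)})$.
\end{informaltheorem}

The values $p=1,2,3,\ldots,\infty$ give the rates
\[
 n^{-1/3},\quad n^{-1/2},\quad n^{-3/5},\quad\ldots,\quad n^{-1},
\]
and $p=0$ means that the class is not deterministically learnable. So the known characterization is the first step of an infinite hierarchy. The exponent $1/3$ of \cite{BMM26} is optimal exactly when $p=1$. No rate lies between two steps: for example, a deterministic learner with error $o(n^{-1/3})$ implies one with error $O(n^{-1/2})$. Moreover, as soon as one closure lies outside the class, the rate $1/n$ requires $\log_2n-O(1)$ random bits, and $\log_2n$ bits suffice.

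Every level of the hierarchy contains a simple geometric class. For $d\ge p+2$, let
\begin{equation}\label{eq:L}
 \cL_{d,p}=\{\text{linear subspaces of }\mathbb Q^{d+1}\text{ of dimension at most $p$ or exactly $d$}\}.
\end{equation}
Here closure is linear span, the VC dimension is $d$, and the proper closure number is $p$. These classes are also the hardest ones with their parameters.

\begin{informaltheorem}[Optimal Dependence on the VC Dimension; see Theorem~\ref{thm:vc}]
Fix $p\ge1$ and an infinite domain of cardinality less than $\beth_\omega$. Over admissible classes with VC dimension $d\ge p+2$ and $p(\cH)\ge p$, the worst-case sample complexity with $b$ random bits is
\[
 \Theta\biggl(\frac1\eps\Bigl(d+\log\frac1\delta+\Bigl(\frac{d}{2^b\eps\delta}\Bigr)^{2/p}\Bigr)\biggr).
\]
In particular, over all deterministically learnable classes it is $\Theta(d^2/(\eps^3\delta^2))$ when $b=0$.
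\end{informaltheorem}

The previous upper bound was $O(8^d/(\eps\delta)^3)$, on domains of cardinality less than $\aleph_\omega$ \cite{BMM26}. Our lower bound shows that the polynomial dependence on $1/\delta$ is unavoidable. In contrast to ordinary PAC learning, confidence cannot be amplified at logarithmic cost.

\paragraph{Domain size and rates.}
The restriction on the domain cannot be relaxed. On larger domains, cardinality can change the exponent even when it does not affect learnability.

\begin{informaltheorem}[Rates Are Independent of ZFC; see Theorem~\ref{thm:ind}]
Informal Theorem~\ref{inf:rates} fails on every domain of cardinality at least $\beth_\omega$. Assuming ZFC is consistent, there is a class that ZFC proves deterministically learnable, whose optimal rate is $\Theta(n^{-1/3})$ in one model of ZFC and $\Theta(n^{-0.99})$ in another.
\end{informaltheorem}

\subsection{Technical Overview}

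\paragraph{Where the exponents come from.}
Take $p+1$ points whose closure is not a hypothesis, and give mass $\theta$ to each of $p$ of them. An output that omits one of the points has error at least $\theta$. An output that contains all of them also contains a point that may be negative. An unordered sample is now just a vector of $p$ counts, and about $(\theta n)^{p/2}$ vectors carry half of the probability. A deterministic learner that keeps all the points therefore repeats some output with probability about $(\theta n)^{-p/2}$, and the adversary can put negative mass on that output. The two errors balance at $\theta=n^{-p/(p+2)}$. The main work is to show that no distribution is harder than this one.

\paragraph{An infinite supply of hypotheses.}
For each closure $C$, we construct an infinite sequence of hypotheses containing $C$ in which every point outside $C$ occurs at most $d+1$ times (Lemma~\ref{lem:sparse}). The learner then only has to turn its sample into an index of this sequence, in such a way that no particular index is likely.

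\paragraph{The type of a sample.}
When $|\cX|<\beth_\omega$, there is a finite $q$ and a countable coloring of sorted $q$-tuples that changes whenever a tuple is shifted by one position. We use as the index the \emph{type} of the sample, which lists the colors of all its $q$-tuples.

Fix a scale $t$, and consider a stretch of $O(t)$ consecutive observations around a place where the sorted sample changes value. We show that the type prescribes the exact value of a balanced binomial count inside this stretch. Matching that value has probability $O(t^{-1/2})$, and disjoint stretches are conditionally independent. So $p$ stretches give probability $O(t^{-p/2})$. If there are fewer than $p$ of them, then $p$ points account for all but $O(t)$ observations, and the learner outputs their closure. The total error is $O(t/n+t^{-p/2})$, which matches the lower bound.

\paragraph{Separating the type from the closure.}
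The indices that are bad for a given negative point depend on the closure, and the closure depends on the sample. A union bound over closures would lose a power of $n$. Instead, the analysis freezes a random half of the sample together with the observations outside its closure. On average there are at most $d+1$ of the latter. The frozen observations determine the closure, and the others remain independent (Lemma~\ref{lem:anti}).

\paragraph{Large domains.}
From $\beth_\omega$ on, the Erd\H{o}s--Rado theorem lets an adversary spread mass over many points that the learner cannot tell apart, as in \cite{BMM26}. These points enlarge the closure, yet together they contribute just one count. Adding $j$ ordinary points leaves $j$ free counts, and so the exponent drops to $j/(j+2)$.

\section{Preliminaries}

We write $\Nat=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and $[A]^q$ is the family of $q$-element subsets of $A$. A \emph{sample} $S$ is a finite multiset, and $\supp(S)$ is its underlying set. Its elements, counted with multiplicity, are its \emph{observations}.

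\subsection{Positive-only learning}

\paragraph{Learners.}
Following \cite{BMM26}, all distributions have countable support, so every learning rule has a well-defined error. An \emph{instance} is a pair $(\ell,\cD)$ with $\ell\in\cH$ and $\cD(\ell)>0$. A \emph{$K$-seed learner} maps a sample $S$ and a seed $\xi\in[K]$ to a member of $\cH$. The seed is uniform and independent of $S\sim\cD_+^n$. Thus all our learners are proper, $K=1$ is the deterministic case, and $b$ random bits correspond to $K=2^b$.

Let $R_\cH(n,K)$ be the infimum, over $K$-seed learners, of the supremum over instances of the expected error on $n$ observations. Let $m_\cH(\eps,\delta,K)$ be the least $m$ such that, for every $n\ge m$, some $K$-seed learner has error at most $\eps$ with probability at least $1-\delta$ on every instance. It is $\infty$ if there is no such $m$. As usual, this learner may depend on $\eps$ and $\delta$. The learners in \cite{BMM26} are not given these parameters; by Markov's inequality, deterministic learnability in their sense is equivalent to $R_\cH(n,1)\to0$.

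\paragraph{Version spaces and closures.}
For a finite nonempty set or sample $S$, let $\cH_S$ be the family of hypotheses that contain all its points. If $\cH_S\ne\varnothing$, then $S$ is \emph{realizable}, and $\CLOS(S)=\bigcap\cH_S$. A \emph{closure} is a set of this form. Closure is monotone in $S$, and it does not change when points of $\CLOS(S)$ are added to $S$. The closure of a positive sample is contained in the target.

\paragraph{The combinatorial conditions.}
The class $\cH$ has \emph{uniform exterior separability} (UES) if for each $\eta>0$ there is an $M$ with the following property. For every realizable $S$, some list $h_1,\ldots,h_M\in\cH_S$ covers each point outside $\CLOS(S)$ at most $\eta M$ times. The class is \emph{admissible} if it has UES and finite VC dimension. Other classes have no proper learner, even with unlimited randomness \cite[Theorem~4]{BMMZ26}.

\subsection{Set-theoretic background}

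Let $\beth_0=\aleph_0$, $\beth_{k+1}=2^{\beth_k}$, and $\beth_\omega=\sup_k\beth_k$. Then $|\R|=\beth_1$ and $\aleph_\omega\le\beth_\omega$. The generalized continuum hypothesis implies $\aleph_\omega=\beth_\omega$, whereas $2^{\aleph_0}>\aleph_\omega$ implies $\aleph_\omega<\beth_\omega$. If ZFC is consistent, then it is consistent with either assumption \cite[Chapters~13 and~15]{Jec03}. We use the following case of the partition theorem.

\begin{theorem}[Erd\H{o}s--Rado \cite{ER56}]\label{thm:ER}
If $|A|\ge\beth_\omega$ and $n\in\Nat$, then every coloring of $[A]^n$ with countably many colors is constant on $[F]^n$ for some infinite $F\subseteq A$.
\end{theorem}

\section{Formal Statements of Our Results}

Our main result is proved in Appendix~\ref{app:rates}. When $p=\infty$, expressions involving $p$ are read as their limits.

\begin{theorem}[The Rate of Every Class]\label{thm:rates}
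Let $|\cX|<\beth_\omega$, and let $\cH$ be a nontrivial admissible class on $\cX$ with VC dimension $d$ and $p(\cH)=p$. The following hold for all $n,K\in\Nat$, all $\delta\le1/8$, and all sufficiently small $\eps$. The implied constants and the range of $\eps$ depend only on $\cH$ and $\cX$.
\begin{enumerate}
\item $\displaystyle R_\cH(n,K)=\Theta\Bigl(\frac1n+(K^2n^p)^{-1/(p+2)}\Bigr)$.
\item If $p\ge1$, then $\displaystyle m_\cH(\eps,\delta,K)=\Theta\Bigl(\frac1\eps\Bigl(\ln\frac1\delta+(K\eps\delta)^{-2/p}\Bigr)\Bigr)$.
\item If $p=0$, then $m_\cH(\eps,\delta,K)$ is infinite for $K<1/(16\eps\delta)$, and it is $\Theta(\eps^{-1}\ln(1/\delta))$ for $K\ge4(d+1)/(\eps\delta)$.
\end{enumerate}
The lower bounds hold on every domain and use only finitely supported distributions.
\end{theorem}

The next result makes the dependence on the VC dimension explicit. Its proof is in Appendix~\ref{app:vc}.

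\begin{theorem}[Optimal Dependence on the VC Dimension]\label{thm:vc}
For each $p\in\Nat$, there are constants $c_p,C_p>0$ with the following properties. Let $d,K\in\Nat$, $\eps\le1/(32(p+1))$, and $\delta\le1/8$, and put
\[
 \Phi=\frac1\eps\Bigl(d+\ln\frac1\delta+\Bigl(\frac d{K\eps\delta}\Bigr)^{2/p}\Bigr).
\]
\begin{enumerate}
\item If $|\cX|\le\beth_{q-1}$ with $q\ge2$, then every admissible class $\cH$ on $\cX$ with VC dimension $d$ and $p(\cH)\ge p$ satisfies $m_\cH(\eps,\delta,K)\le C_p\,q^2\,\Phi$.
\item If $d\ge p+2$, then the class $\cL_{d,p}$ in \eqref{eq:L} is admissible, has VC dimension $d$ and proper closure number $p$, and satisfies $m_{\cL_{d,p}}(\eps,\delta,K)\ge c_p\,\Phi$.
\end{enumerate}
\end{theorem}

Our last result uses a variant of the marker class of \cite{BMM26}. Fix integers $0\le j<p$. Take three disjoint sets: a set $T=\{e_1,\ldots,e_j\}$ of \emph{anchors}, an infinite set $A$, and a set $\{b_1,b_2,\ldots\}$ of \emph{markers}. Put $h_i=T\cup A\cup\{b_i\}$, and define
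\begin{equation}\label{eq:G}
 \cG_{j,p}(A)=\{h_i:i\in\Nat\}\ \cup\ \{P\subseteq T\cup A:|P|\le p\}\ \cup\ \{T'\cup A:T'\subsetneq T\}.
\end{equation}

\begin{theorem}[Rates Are Independent of ZFC]\label{thm:ind}
The class $\cG=\cG_{j,p}(A)$ is admissible, $p(\cG)=p$, and
\[
 R_\cG(n,1)=\begin{cases}\Theta(n^{-p/(p+2)})&\text{if }|A|<\beth_\omega,\\ \Theta(n^{-j/(j+2)})&\text{if }|A|\ge\beth_\omega.\end{cases}
\]
If $j\ge1$ and $A$ is a copy of $\aleph_\omega$, then ZFC proves that $\cG$ is deterministically learnable. Assuming ZFC is consistent, it does not decide which of the two rates $\cG$ has.
\end{theorem}

The proof is in Appendix~\ref{app:ind}. By Theorems~\ref{thm:rates} and~\ref{thm:ind}, the proper closure number determines the rates of all nontrivial admissible classes on $\cX$ if and only if $|\cX|<\beth_\omega$. As a by-product, the characterization of learnability in \cite{BMM26} holds throughout the interval between $\aleph_\omega$ and $\beth_\omega$ that was left open there.

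\section{Conclusion}

On every domain of cardinality less than $\beth_\omega$, the proper closure number determines how fast a class can be learned properly from positive examples, and how much each random bit helps. The deterministic rates form an infinite discrete hierarchy. On larger domains, the position of a class in this hierarchy can depend on the axioms.

Two questions remain. First, we do not classify the rates on domains of cardinality at least $\beth_\omega$. Our lower bounds hold there, and our examples stay within the hierarchy, but we do not know whether other exponents occur. Second, what is the optimal dependence on $q$ in Theorem~\ref{thm:vc}?

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\appendix
\clearpage

\section{Extended Preliminaries}

Throughout the appendices, $d$ is the VC dimension of the class under discussion, and $s=d+1$.

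\paragraph{Counts.}
For integers $0<v<N$ and every $\theta\in[0,1]$,
\begin{equation}\label{eq:binom}
 \Pr[\Bin(N,\theta)=v]\le\sqrt{\frac1v+\frac1{N-v}}.
\end{equation}
Indeed, the left side is largest at $\theta=v/N$, where Stirling's bounds \cite{Rob55} give the inequality.

Suppose next that $p\ge0$ given points have $\cD_+$-mass $\theta$ each. Call the vector of their multiplicities in $S\sim\cD_+^n$ \emph{typical} if every entry is within $\sqrt{2p\theta n}$ of $\theta n$. By Chebyshev's inequality, this vector is typical with probability at least $1/2$. The number of typical vectors is at most
\begin{equation}\label{eq:typical}
 \Psi_p(\theta n)=\bigl(1+\sqrt{8p\theta n}\bigr)^p.
\end{equation}

\paragraph{Closures in admissible classes.}
Part~(iii) of the next lemma says that an admissible class has dual VC dimension at most $d+1$. For general classes, the dual dimension can be exponential in $d$.

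\begin{lemma}\label{lem:basic}
Let $\cH$ be admissible, and let $S$ be realizable.
\begin{enumerate}
\item Every finite set disjoint from $\CLOS(S)$ is disjoint from some member of $\cH_S$.
\item Some nonempty set of at most $s$ points of $S$ has the same closure as $S$.
\item For all $g_0,\ldots,g_s\in\cH$, some vector in $\{0,1\}^{s+1}$ is not the membership pattern of any point in $g_0,\ldots,g_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $Y\neq\varnothing$ be the finite set and apply UES with $\eta<1/|Y|$. The hypotheses in the list contain fewer than one point of $Y$ on average.

We next claim that a realizable set $P$ has at most $s$ points if $x\notin\CLOS(P\setminus\{x\})$ for all $x\in P$ other than one point $z\in P$. For each $B\subseteq P\setminus\{z\}$, the closure of $B\cup\{z\}$ contains no other point of $P$. So by (i), some hypothesis meets $P$ exactly in $B\cup\{z\}$. Hence $P\setminus\{z\}$ is shattered, and the claim follows.

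For (ii), apply the claim to a minimal nonempty subset with the same closure as $S$. For (iii), suppose that all patterns occur. Choose $z$ in all the $g_i$, and for $i\in[s]$ choose $y_i$ in all of them except $g_i$. The set $\{z,y_1,\ldots,y_s\}\subseteq g_0$ contradicts the claim.
\end{proof}

\paragraph{Missing mass.}
The following bounds will control false negatives. The first uses the block argument for stable compression schemes \cite{BHMZ20}.

\begin{lemma}\label{lem:mass}
Let $\cH$ be admissible, let $S\sim\cD_+^n$, and let $\gamma\in(0,1]$ and $p,u\in\Nat$.
\begin{enumerate}
\item $\Pr[\cD_+(\cX\setminus\CLOS(S))>\gamma]\le4^se^{-\gamma n/4}$. In particular, $\E\,\cD_+(\cX\setminus\CLOS(S))=O(s/n)$.
\item With probability at least $1-(p+1)2^ue^{-\gamma n/(4p+2)}$, every set $P$ of at most $p$ points that omits at most $u$ observations satisfies $\cD_+(\cX\setminus P)\le\gamma$.
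\end{enumerate}
\end{lemma}
\begin{proof}
(i) The bound exceeds one if $n<2s$. Otherwise, form $2s$ disjoint groups of $\lfloor n/(2s)\rfloor\ge n/(4s)$ draws. By Lemma~\ref{lem:basic}(ii), the closure of some $s$ groups contains the other $s$ groups, and it is a subset of $\CLOS(S)$. For a fixed choice of $s$ groups, the probability that their closure misses mass greater than $\gamma$ and contains the other groups is at most $e^{-\gamma n/4}$. There are at most $4^s$ choices. Integrating the tail gives the expectation.

(ii) Put $\theta=\gamma/(2p+1)$, and list the atoms of $\cD_+$ in nonincreasing order of mass. Repeatedly remove the shortest finite initial segment of mass at least $\theta$, until $p+1$ groups have been removed or no such segment exists. Each group is a single atom or has mass less than $2\theta$.

If $P$ meets every group, then there are at most $p$ groups, and the unremoved mass is at most $\theta$. In that case $\cD_+(\cX\setminus P)\le2p\theta+\theta=\gamma$. So the assertion can fail only if some group receives at most $u$ observations. If a group receives $N$ observations, then $\Pr[N\le u]\le2^u\,\E\,2^{-N}\le2^ue^{-\theta n/2}$. A union bound completes the proof.
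\end{proof}

\section{Related Work}

\paragraph{Learning from positive examples.}
The closest work is \cite{BMM26}, and we use several of its ideas. Its learners treat samples dominated by one point separately, and its learner for the marker class encodes a balanced binomial count in the index of its output. Both devices develop an example from \cite{BMMZ26}. Our use of the Erd\H{o}s--Rado theorem also follows \cite{BMM26}. For general classes, that paper groups the samples into finite tables with a reconstruction map, which exists only below $\aleph_\omega$. We replace the tables by Lemmas~\ref{lem:sparse}--\ref{lem:anti}.

\paragraph{Random bits.}
It is shown in \cite{BMMZ26} that $\widetilde O(d+\log(1/(\eps\delta)))$ random bits suffice for learning with $\widetilde O((d+\log(1/\delta))/\eps)$ samples, and that some classes need randomness. Our lower bound extends their obstruction from one point to $p+1$ points. Theorems~\ref{thm:rates} and~\ref{thm:vc} determine the whole trade-off between the two resources.

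\paragraph{Piercing theorems.}
Lemma~\ref{lem:sparse} is an infinite counterpart of the finite selection lemma in \cite{BMM26}. It is closely related to Matou\v{s}ek's $(p,q)$-theorem for VC classes \cite{Mat04} and to the infinite $(p,q)$-theorems of \cite{KP23,JP24}. We give a direct proof, modeled on the use of mutually indiscernible sequences in model theory \cite{Sim15}.

\paragraph{Independence of learnability.}
In \cite{BHMSY19} and \cite{BMM26}, the statement that ZFC cannot decide is the existence of a learner. In Theorem~\ref{thm:ind}, ZFC proves that a learner with a polynomial rate exists, and it leaves the optimal exponent undecided.

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

We derive the theorem from one upper bound and two lower bounds, which are proved in the subsections below.

\begin{proposition}[The learner]\label{prop:upper}
Let $\cH$ be admissible, and let $|\cX|\le\beth_{q-1}$ with $q\ge2$. Let $p,t\in\Nat$ satisfy $p\le p(\cH)$ and $t\ge32\max\{p,s\}$, and put $u=2(p+1)q(q+1)t$. For all $n,K\in\Nat$, there is a $K$-seed learner whose output $h$ satisfies, on every instance and for every $\gamma\in(0,1]$,
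\[
 \E\,\cD(h\setminus\ell)\le\frac{2s}K\Bigl(\frac{16}t\Bigr)^{p/2}
 \qquad\text{and}\qquad
 \Pr[\cD(\ell\setminus h)>\gamma]\le4^ue^{-\gamma n/(4p+2)}.
\]
\end{proposition}

\begin{lemma}[An improper closure]\label{lem:lower}
Let $\cH$ be admissible, let $T$ be a realizable set of $p+1$ points, and let $r\in\Nat$. Suppose that any $r$ members of $\cH_T$, not necessarily distinct, share a point outside $\CLOS(T)$. Let $0<\theta\le1/(p+1)$ and $\Psi=\Psi_p(\theta n)$. Then each $K$-seed learner on $n$ observations has
\begin{enumerate}
\item expected error at least $\min\{\theta/4,\,1/(8K\Psi)\}$ on some instance;
\item error at least $\theta/2$ with probability at least $\min\{1/2,\,r/(4\theta K\Psi)\}$ on some instance.
\end{enumerate}
\end{lemma}

\begin{lemma}[Sampling error]\label{lem:standard}
Let $\cH$ be nontrivial. Then $R_\cH(n,K)=\Omega(1/n)$. If $\eps\le1/32$ and $\delta\le1/8$, then $m_\cH(\eps,\delta,K)=\Omega((d+\ln(1/\delta))/\eps)$. Both constants are absolute.
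\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Put $\rho=(K^2n^p)^{-1/(p+2)}$. For finite $p$, this means that $K(\rho n)^{p/2}=1/\rho$.

\paragraph{Step 1 (Upper bounds for $1\le p<\infty$).}
Choose $q\ge2$ with $|\cX|\le\beth_{q-1}$. Apply Proposition~\ref{prop:upper} with $t=\max\{32p,32s,\lceil\rho n\rceil\}$. The expected false-positive mass is $O(\rho)$. Integrating the tail shows that the expected false-negative mass is $O(t/n)=O(\rho+1/n)$. This proves the upper bound in (i).

For (ii), take $t=\max\{32p,32s,\lceil16(8s/(K\eps\delta))^{2/p}\rceil\}$. The expected false-positive mass is at most $\eps\delta/4$, so this mass exceeds $\eps/2$ with probability at most $\delta/2$. The same holds for the false-negative mass once $\eps n\ge(8p+4)(u\ln4+\ln(2/\delta))$. Hence
\begin{equation}\label{eq:pacupper}
 m_\cH(\eps,\delta,K)\le\frac{C_p\,q^2}\eps\Bigl(d+\ln\frac1\delta+\Bigl(\frac d{K\eps\delta}\Bigr)^{2/p}\Bigr)
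\end{equation}
for a constant $C_p$ that depends only on $p$. This bound uses only $d\ge1$ and $1\le p\le p(\cH)$.

\paragraph{Step 2 (Upper bounds for $p\in\{0,\infty\}$).}
Let $C=\CLOS(S)$. If $p=\infty$, output $C$, which has no false positives. If $p=0$, output the hypothesis $h_{C,\xi}$ of Lemma~\ref{lem:sparse} below, where $\xi$ is the seed. It contains each negative point with probability at most $s/K$, so the expected false-positive mass is at most $s/K$. In both cases, Lemma~\ref{lem:mass}(i) bounds the false negatives. This gives the upper bound in (i), and Markov's inequality gives those in (ii) and (iii).

\paragraph{Step 3 (Lower bounds).}
Lemma~\ref{lem:standard} gives the terms $1/n$ and $\eps^{-1}\ln(1/\delta)$, which settles the case $p=\infty$. If $p<\infty$, some set $T$ of $p+1$ points has a closure outside $\cH$. So Lemma~\ref{lem:lower} applies with $r=1$.

For (i), we may assume that $\rho n\ge1$. With $\theta=\rho/(p+1)$ we have $K\Psi\le4^pK(\rho n)^{p/2}=4^p/\rho$, so the expected error is $\Omega(\rho)$.

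For (ii) and (iii), take $\theta=4\eps$. By Lemma~\ref{lem:lower}(ii), a learner that meets the $(\eps,\delta)$ guarantee on $n$ observations must satisfy
\begin{equation}\label{eq:paclower}
 \bigl(1+\sqrt{32p\eps n}\bigr)^p\ge\frac r{16K\eps\delta}.
\end{equation}
For $p=0$, this says that $K\ge1/(16\eps\delta)$. For $p\ge1$, put $n=m_\cH(\eps,\delta,K)$. Lemma~\ref{lem:standard} gives $\eps n=\Omega(1)$, so \eqref{eq:paclower} yields $\eps n=\Omega((r/(K\eps\delta))^{2/p})$, with a constant that depends only on $p$.
\end{proof}

\subsection{An infinite supply of hypotheses}

\begin{lemma}\label{lem:sparse}
Let $C$ be a closure of an admissible class $\cH$. There are $h_{C,1},h_{C,2},\ldots\in\cH$, all containing $C$, such that each $y\notin C$ belongs to $h_{C,i}$ for at most $s$ indices $i$.
\end{lemma}
\begin{proof}
Let $V$ be the family of hypotheses containing $C$. Call a subfamily of $V$ \emph{centered} if each of its nonempty finite subfamilies has a common point outside $C$. The family $V$ is not a union of $m<\infty$ centered families. Otherwise, one of them would contain a $1/m$ fraction of a UES list with $\eta<1/m$, and these entries would share a point outside $C$. So the complements of the centered families extend to an ultrafilter $\cU$ on $V$. No member of $\cU$ is centered.

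For $g_0,\ldots,g_s\in V$, let $\sigma(g_0,\ldots,g_s)\in\{0,1\}^{s+1}$ be a membership pattern that no point realizes, as in Lemma~\ref{lem:basic}(iii). Extend $\sigma$ to shorter tuples $\bar g$, by downward induction on their length: let $\sigma(\bar g)$ be the value that $\sigma(\bar g,g)$ takes for all $g$ in some member of $\cU$. Let $\sigma_0$ be the value on the empty tuple.

We choose nonempty finite families $R_1,R_2,\ldots\subseteq V$ in turn. Given $R_1,\ldots,R_{i-1}$, consider those $g\in V$ for which $\sigma(\bar g,g)=\sigma(\bar g)$ for every tuple $\bar g$ of length at most $s$ from $R_1\cup\cdots\cup R_{i-1}$. They form a finite intersection of members of $\cU$, so they do not form a centered family. Let $R_i$ be a nonempty finite set of them with no common point outside $C$. By construction,
\[
 \sigma(g_0,\ldots,g_s)=\sigma_0\qquad\text{whenever }i_0<\cdots<i_s\text{ and }g_a\in R_{i_a}\text{ for all }a.
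\]

Pick any $h_{C,i}\in R_i$. Suppose that some $y\notin C$ belongs to the terms with indices $i_0<\cdots<i_s$. Then each $R_{i_a}$ has both a member that contains $y$ and a member that omits it. We can therefore choose $g_a\in R_{i_a}$ so that $y$ realizes $\sigma_0$, a contradiction.
\end{proof}

\subsection{The type of a sample}

Fix a linear order $\prec$ on $\cX$, and let $q,p,t,u$ be as in Proposition~\ref{prop:upper}. The next lemma is the Erd\H{o}s--Hajnal coloring of shift graphs \cite{EH68}, extended to tuples with ties.

\begin{lemma}\label{lem:shift}
There is a coloring $\chi$ of the nondecreasing $q$-tuples from $\cX$ by natural numbers such that
\[
 \chi(x_0,\ldots,x_{q-1})\ne\chi(x_1,\ldots,x_q)\qquad\text{whenever }x_0\preceq\cdots\preceq x_q\text{ and }x_0\ne x_q.
\]
\end{lemma}
\begin{proof}
For $k=1,\ldots,q$, we color the strictly increasing $k$-tuples with at most $\beth_{q-k}$ colors, so that $\chi_k(x_0,\ldots,x_{k-1})\ne\chi_k(x_1,\ldots,x_k)$ for $x_0\prec\cdots\prec x_k$. Let $\chi_1$ be injective. Given $\chi_k$ with $k<q$, identify its colors with graphs of functions from $\beth_{q-k-1}$ to $\{0,1\}$. None of these sets contains another, so we can choose
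\[
 \chi_{k+1}(x_0,\ldots,x_k)\in\chi_k(x_0,\ldots,x_{k-1})\setminus\chi_k(x_1,\ldots,x_k).
\]
This differs from $\chi_{k+1}(x_1,\ldots,x_{k+1})$, which belongs to $\chi_k(x_1,\ldots,x_k)$.

Let $\chi=\chi_q$ on strictly increasing tuples. Color each remaining tuple, using new colors, by the set of positions where consecutive entries are equal. If the two tuples in the statement had the same new color, then each equality $x_{i-1}=x_i$ would be equivalent to the next one, and at least one would hold. This would give $x_0=x_q$.
\end{proof}

Write a sample $S$ of size $n$ in sorted order as $x_1\preceq\cdots\preceq x_n$, and call the subscripts \emph{ranks}. A \emph{type} is a function from $q$-element sets of ranks to $\Nat$; there are countably many types. The type of $S$ is
\[
 \tau_S(\{i_1<\cdots<i_q\})=\chi(x_{i_1},\ldots,x_{i_q}).
\]
A \emph{test} for a type $\tau$ in an interval $W$ of ranks consists of an interval $J\subseteq W$, a set $\Pi\subseteq W\setminus J$ of $q-1$ \emph{pivots}, and a set $\Gamma\subseteq\Nat$. We require that both of its \emph{sides},
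\[
 J^+=\{i\in J:\tau(\Pi\cup\{i\})\in\Gamma\}\qquad\text{and}\qquad J^-=J\setminus J^+,
\]
have at least $t$ elements. A type is \emph{rich} if it has a test in each of $p$ pairwise disjoint intervals, no two of which are adjacent.

\begin{lemma}\label{lem:rich}
For every nonempty sample $S$, either some nonempty $P\subseteq\supp(S)$ with $|P|\le p$ omits at most $u$ observations, or $\tau_S$ is rich.
\end{lemma}
\begin{proof}
Put $w=2qt$ and $L=(q+1)w$, so that $u=(p+1)L$. We may assume that $n>u$. Call a rank $k$ with $L\le k\le n-L$ a \emph{jump} if $x_k\ne x_{k+1}$.

\paragraph{Step 1 (Each jump gives a test).}
For a jump $k$, divide $W_k=\{k-w+1,\ldots,k+qw\}$ into consecutive blocks $B_0,\ldots,B_q$ of length $w$. Draw $i_a\in B_a$ independently and uniformly, and put $c_a=\tau_S(\{i_0,\ldots,i_q\}\setminus\{i_a\})$. Since $i_0\le k<i_q$, Lemma~\ref{lem:shift} gives $c_0\ne c_q$. So $\Pr[c_{a-1}\ne c_a]\ge1/q$ for some $a\in[q]$. Fix the $q-1$ ranks other than $i_{a-1}$ and $i_a$ so that this inequality still holds conditionally, and let $\Pi$ be the set of these ranks.

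Put $J=B_{a-1}\cup B_a$ and $f(i)=\tau_S(\Pi\cup\{i\})$. At least $w^2/q$ pairs in $B_{a-1}\times B_a$ receive two different values of $f$. A uniformly random subset of $f(J)$ contains exactly one of two such values with probability $1/2$. So for some $\Gamma$, at least $w^2/(2q)=tw$ pairs have one rank in $J^+$ and one in $J^-$. Each rank lies in only $w$ pairs, so both sides have at least $t$ elements.

\paragraph{Step 2 (Choosing separated jumps).}
Choose jumps greedily from left to right, each time taking the first one that exceeds the previous choice by more than $L$. The corresponding intervals $W_k$ are disjoint and nonadjacent. If we obtain $p$ jumps, then $\tau_S$ is rich.

Otherwise, delete the first $L$ ranks, the last $L$ ranks, and the ranks $k+1,\ldots,k+L$ for each chosen jump $k$. At most $u$ ranks are deleted, and the others form at most $p$ intervals. For every jump $k'$, one of $k'$ and $k'+1$ has been deleted. So the sample is constant on each remaining interval, and we let $P$ be the set of these values.
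\end{proof}

\subsection{No rich type is likely}

\begin{lemma}\label{lem:anti}
Let $g$ be any partial function from closures to rich types. On every instance,
\[
 \Pr_{S\sim\cD_+^n}[\tau_S=g(\CLOS(S))]\le2(16/t)^{p/2}.
\]
\end{lemma}
\begin{proof}
We may assume that a rich type exists and that $g$ is total. For every rich type, fix $p$ tests that witness its richness. Write $\tau=g(\CLOS(S))$, let $(J_a,\Pi_a,\Gamma_a)_{a\in[p]}$ be the tests of $\tau$, and let $E$ be the event $\tau_S=\tau$.

\paragraph{Step 1 (Breaking ties).}
Assign to each atom $x$ of $\cD_+$ the open interval from $\cD_+\{z:z\prec x\}$ to $\cD_+\{z:z\preceq x\}$, and let $\phi$ map this interval to $x$. Then $\phi$ is nondecreasing and is defined almost everywhere on $[0,1]$. Generate the observations as $X_i=\phi(U_i)$, where $U_1,\ldots,U_n$ are independent and uniform on $[0,1]$. The \emph{rank of the index $i$} is the position of $U_i$ in increasing order. If this rank is $k$, then $X_i=x_k$.

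\paragraph{Step 2 (Freezing the closure).}
Let $Q$ be a uniformly random set of indices, independent of the $U_i$. Put $C_Q=\CLOS(\{X_i:i\in Q\})$, with $C_\varnothing=\varnothing$. An index $i$ is \emph{free} if $i\notin Q$ and $X_i\in C_Q$. Removing the free observations does not change the closure of $S$.

Let $G$ be the event that each of the $2p$ sides $J_a^\pm$ contains the ranks of at least $t/8$ free indices. We claim that $\Pr[G\mid U_1,\ldots,U_n]\ge1/2$. Fix the $U_i$, and thereby the sides. By Chebyshev's inequality, the probability that fewer than $t/4$ of $t$ given indices lie outside $Q$ is at most $4/t$. So with probability at least $1-8p/t\ge3/4$, each side has at least $t/4$ indices outside $Q$.

Let $D$ be the number of indices outside $Q$ that are not free. We bound its mean as in the sampling lemma of \cite{GW01}. The event $X_i\notin C_{Q\setminus\{i\}}$ is independent of whether $i\in Q$, so
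\[
 \E D=\E\,\bigl|\{i\in Q:X_i\notin C_{Q\setminus\{i\}}\}\bigr|\le s.
\]
The inequality follows from Lemma~\ref{lem:basic}(ii), since each index counted here belongs to every subset of $Q$ that generates $C_Q$. Hence $\Pr[D>t/8]\le8s/t\le1/4$, which proves the claim. As $E$ is determined by the $U_i$, we obtain $\Pr[E]\le2\Pr[E\cap G]$.

\paragraph{Step 3 (Conditional independence).}
Let $I_a$ be the set of indices whose ranks lie in $J_a$, and let $F_a$ be the set of free indices in $I_a$. Condition on the following discrete data: $Q$, the set of free indices, $\tau$, and $I_1,\ldots,I_p$. Condition also on $U_i$ for every $i\notin F_1\cup\cdots\cup F_p$.

This fixes $C_Q$ and $\CLOS(S)$. It also fixes the values $U_i$ at all ranks outside $J_1\cup\cdots\cup J_p$, including the pivots and the ranks adjacent to each $J_a$. Let $\Lambda_a$ be the open interval between the values at ranks $\min J_a-1$ and $\max J_a+1$, where ranks $0$ and $n+1$ have values $0$ and $1$. Up to a null set, a choice of the remaining coordinates produces the given discrete data if and only if
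\[
 U_i\in\Lambda_a\cap\phi^{-1}(C_Q)\qquad\text{for all $a\in[p]$ and $i\in F_a$.}
\]
This is a product condition. So the remaining coordinates are conditionally independent, and they are identically distributed within each $F_a$.

\paragraph{Step 4 (Balanced binomial counts).}
Let $Z_a$ be the set of $x\in\cX$ such that $x$ and the observations at the pivots $\Pi_a$, once sorted, have a color in $\Gamma_a$. Under our conditioning, $Z_a$ is fixed. So the counts $N_a=|\{i\in F_a:X_i\in Z_a\}|$ are independent binomial variables. On $E$, each $N_a$ equals the fixed number
\[
 v_a=|J_a^+|-|\{i\in I_a\setminus F_a:X_i\in Z_a\}|.
\]
On $E\cap G$, we also have $v_a\ge t/8$ and $|F_a|-v_a\ge t/8$. If one of these inequalities between fixed numbers fails, then $E\cap G$ has conditional probability zero. Otherwise, by \eqref{eq:binom}, its conditional probability is at most $\prod_a\Pr[N_a=v_a]\le(16/t)^{p/2}$. Averaging and applying Step~2 completes the proof.
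\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Fix a sequence as in Lemma~\ref{lem:sparse} for each closure. Fix also an injection $(\tau,\xi)\mapsto\langle\tau,\xi\rangle$ from pairs of a type and a seed to $\Nat$.

\paragraph{Step 1 (Defining the learner).}
Let $S$ be a realizable sample. If some nonempty $P\subseteq\supp(S)$ with $|P|\le p$ omits at most $u$ observations, then output $\CLOS(P)$ for a fixed choice of such a $P$. This is a hypothesis because $p\le p(\cH)$. Otherwise, output $h_{C,\langle\tau_S,\xi\rangle}$, where $C=\CLOS(S)$ and $\xi$ is the seed.

\paragraph{Step 2 (Bounding false negatives).}
Lemma~\ref{lem:mass}(ii) applies to the first kind of output. The second kind contains $\CLOS(S)$, so Lemma~\ref{lem:mass}(i) applies to it. Since $\cD(\ell\setminus h)\le\cD_+(\cX\setminus h)$ and $4^s+(p+1)2^u\le4^u$, the stated tail bound follows.

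\paragraph{Step 3 (Bounding false positives).}
Fix $y\notin\ell$. The first kind of output is a subset of $\ell$. For the second kind, $y\notin C$, and $\tau_S$ is rich by Lemma~\ref{lem:rich}. For each closure $C$ that omits $y$, there are at most $s$ pairs $(\tau,\xi)$ with $\tau$ rich and $y\in h_{C,\langle\tau,\xi\rangle}$. List them as $(g_a(C),\xi_a(C))$, using partial functions indexed by $a\in[s]$. The seed is independent of $S$, so Lemma~\ref{lem:anti} gives
\[
 \Pr[y\in h]\le\sum_{a=1}^s\frac1K\Pr[\tau_S=g_a(\CLOS(S))]\le\frac{2s}K\Bigl(\frac{16}t\Bigr)^{p/2}.
\]
It remains to multiply by $\cD(\{y\})$ and sum over $y\notin\ell$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:lower} and~\ref{lem:standard}}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\mu$ give mass $\theta$ to each of $p$ points of $T$, and mass $1-p\theta\ge\theta$ to the last one. A sample from $\mu^n$ is determined by $p$ counts. By \eqref{eq:typical}, there are at most $K\Psi$ pairs of a typical sample and a seed, and their total probability is at least $1/2$.

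Let $Y$ be a nonempty finite set disjoint from $\CLOS(T)$. By Lemma~\ref{lem:basic}(i), some target in $\cH_T$ is disjoint from $Y$. For this target, the distribution $\cD_Y=\frac12\mu+\frac12\Unif(Y)$ has positive part $\mu$.

(i) If the output omits a point of $T$ with probability at least $1/4$, then its expected error under $\mu$ is at least $\theta/4$. Otherwise, some typical pair has probability at least $1/(4K\Psi)$ and an output in $\cH_T$. That output contains a point $y\notin\CLOS(T)$, so the expected error under $\cD_{\{y\}}$ is at least $1/(8K\Psi)$.

(ii) Put $M=\lfloor1/\theta\rfloor\ge1/(2\theta)$. Select the $rM$ most likely typical pairs, or all of them if there are fewer. Their total probability is at least $\frac12\min\{1,rM/(K\Psi)\}$. Divide their outputs that lie in $\cH_T$ into at most $M$ groups of size at most $r$. By assumption, there is a set $Y$ outside $\CLOS(T)$, with $1\le|Y|\le M$, that contains a common point of each group. Every selected output omits a point of $T$ or includes a point of $Y$. Each of these points has mass at least $\theta/2$ under $\cD_Y$.
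\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
We adapt the classical lower bounds \cite{EHKV89}. Since $\cH$ is nontrivial, there are hypotheses $h,h'$ and points $x\in h\cap h'$ and $y\in h\setminus h'$. Give $y$ mass $\gamma$ and $x$ mass $1-\gamma$. Under either target, all observations equal $x$ with probability at least $(1-\gamma)^n$. So for one of the targets, the error is at least $\gamma$ with probability at least $(1-\gamma)^n/2$. Taking $\gamma=1/(n+1)$ gives $R_\cH(n,K)=\Omega(1/n)$. Taking $\gamma=2\eps$ gives $m_\cH(\eps,\delta,K)\ge\ln(1/(2\delta))/(4\eps)$.

For the term $d/\eps$, we may assume that $d\ge3$. From a shattered set, take a point $z$ and $k=\lfloor(d-1)/2\rfloor$ disjoint pairs of other points. Give each paired point mass $8\eps/k$, and give $z$ the remaining mass. Let the target contain $z$ and one point from each pair, chosen uniformly and independently. An observation differs from $z$ with probability $8\eps/(1-8\eps)\le16\eps$, whatever the target.

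If $n\le k/(64\eps)$, then with probability at least $1/2$, at least $k/2$ pairs are unobserved. Given the sample and the seed, the choices in these pairs are still uniform and independent. So with conditional probability at least $1/2$, the output errs in at least half of them, and its error is then at least $2\eps$. Hence the failure probability is at least $1/4$ for some target.
\end{proof}

\section{Proof of Theorem~\ref{thm:vc}}\label{app:vc}

\begin{proof}
Part~(i) is \eqref{eq:pacupper}. We prove part~(ii).

\paragraph{Step 1 (The parameters of the class).}
A nonempty finite set is realizable exactly when its span is a proper subspace, and its closure is then this span. Since $p<p+1<d$, the proper closure number is $p$. A shattered set is linearly independent and lies in a hyperplane, so it has at most $d$ points. The first $d$ standard basis vectors are shattered by the hyperplanes $x_{d+1}+\sum_{i\in B}x_i=0$ with $B\subseteq[d]$. So the VC dimension is $d$.

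To verify UES, let $C$ be a closure, and let $f_0,\ldots,f_k$ be a basis of the linear functionals that vanish on $C$. Then $k\le d$. For $m\in[M]$, the kernel of $\sum_im^if_i$ is a hyperplane containing $C$. For $y\notin C$, the expression $\sum_im^if_i(y)$ is a nonzero polynomial in $m$. So $y$ lies in at most $d$ entries of this list, and $M=\lceil d/\eta\rceil$ suffices.

\paragraph{Step 2 (The lower bound).}
Let $T$ consist of $p+1$ linearly independent vectors, and put $r=d-p-1\ge d/(p+2)$. Every hypothesis containing $T$ is a hyperplane. Any $r$ hyperplanes meet in dimension at least $p+2$, so they share a point outside $\CLOS(T)$. Thus Lemma~\ref{lem:lower}, and with it \eqref{eq:paclower}, holds with this value of $r$. As in the proof of Theorem~\ref{thm:rates}, this gives the last term of $\Phi$. Lemma~\ref{lem:standard} gives the other two.
\end{proof}

\section{Proof of Theorem~\ref{thm:ind}}\label{app:ind}

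\begin{proof}
We first compute the closures of the class \eqref{eq:G}, and then treat large domains.

\paragraph{Step 1 (Small domains).}
A realizable set containing $b_i$ has closure $h_i$. A nonempty finite set $P\subseteq T\cup A$ has closure $P$ if $|P|\le p$, and closure $(P\cap T)\cup A$ otherwise. So the only closure outside $\cG$ is $T\cup A$, and the smallest sets that generate it have $p+1$ points. Hence $p(\cG)=p$.

The lists $h_1,\ldots,h_M$ witness UES for $T\cup A$, and constant lists witness it for the other closures. The class has $O(m^p)$ traces on a set of $m$ points, so its VC dimension is finite. It is also nontrivial. Theorem~\ref{thm:rates} now gives the rate for $|A|<\beth_\omega$.

\paragraph{Step 2 (An upper bound on every domain).}
For $j=0$ there is nothing to prove. Let $j\ge1$ and $t=\lceil n^{2/(j+2)}\rceil$. If $\CLOS(S)\in\cG$, output it. Otherwise $\CLOS(S)=T\cup A$, and we divide this set into the $j+1$ parts $\{e_1\},\ldots,\{e_j\},A$. If some part has fewer than $t$ observations, remove the first such part from $T\cup A$ and output the result, which is a hypothesis. If not, output $h_i$, where $i$ injectively encodes the multiplicities of the anchors.

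A false positive can occur only in the last case, at a marker. A given negative marker is included for at most one vector $(v_1,\ldots,v_j)$ of multiplicities, and this vector satisfies $v_k\ge t$ and $n-\sum_kv_k\ge t$. Revealing the counts one at a time and applying \eqref{eq:binom}, we see that it has probability at most $(2/t)^{j/2}$.

False negatives lie outside $\CLOS(S)$ or in a removed part. The former have expected mass $O(1/n)$ by Lemma~\ref{lem:mass}(i). A part of $\cD_+$-mass $\theta$ contributes at most
\[
 \theta\Pr[\Bin(n,\theta)<t]=\sum_{v=0}^{t-1}\frac{v+1}{n+1}\Pr[\Bin(n+1,\theta)=v+1]\le\frac tn.
\]
So the expected error is $O(t/n+t^{-j/2})=O(n^{-j/(j+2)})$.

\paragraph{Step 3 (A homogeneous set).}
Let $|A|\ge\beth_\omega$. Fix a deterministic learner, a sample size $n$, and a well-order of $A$. Define the \emph{code} of an output to be $i$ if the output is $h_i$, and $0$ otherwise. For $X\in[A]^n$ and a vector $v$ of $j$ nonnegative integers with sum $|v|\le n$, let $S(v,X)$ consist of $v_k$ copies of each anchor $e_k$ and the first $n-|v|$ elements of $X$.

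Color $X$ by the finite list of the codes of the outputs on all the samples $S(v,X)$. Theorem~\ref{thm:ER} gives an infinite homogeneous set $F$, which we shrink to order type $\omega$. Every subset of $F$ with at most $n$ elements is an initial segment of a member of $[F]^n$. So on samples from $T\cup F$ in which no point of $F$ is repeated, the code depends only on the vector $v$ of anchor counts.

\paragraph{Step 4 (The lower bound).}
Put $\theta=n^{-j/(j+2)}/(2j+4)$, and take a finite $F_0\subseteq F$ with $|F_0|\ge\max\{2p,4n^2\}$. Let $\mu$ give mass $\theta$ to each anchor, and let it spread the remaining mass, which is at least $1/2$, uniformly over $F_0$. With probability at least $1/2-1/8=3/8$, the vector $v$ is typical and no point of $F_0$ is repeated.

An output with code $0$ omits an anchor or at least half of $F_0$, so it misses $\mu$-mass at least $\theta$. If this code has probability at least $1/4$, then the expected error on the instance $(h_1,\mu)$ is at least $\theta/4$.

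Otherwise, with probability at least $1/8$, the vector $v$ is typical, no point of $F_0$ is repeated, and the code is nonzero. By Step~3 and \eqref{eq:typical}, some $h_i$ is then output with probability at least $1/(8\Psi_j(\theta n))$. Take the target $h_{i+1}$ and the distribution $\frac12\mu+\frac12\Unif(\{b_i\})$. Its positive part is $\mu$, and the expected error is at least $1/(16\Psi_j(\theta n))$. Since $\theta n\le n^{2/(j+2)}$, the expected error is $\Omega(n^{-j/(j+2)})$ in both cases.

\paragraph{Step 5 (Independence).}
Let $j\ge1$ and $|A|=\aleph_\omega$. Step~2 proves deterministic learnability in ZFC. The optimal exponent is $j/(j+2)$ under the generalized continuum hypothesis, and it is $p/(p+2)$ if $2^{\aleph_0}>\aleph_\omega$. If ZFC is consistent, then each of these assumptions is consistent with it. The choice $j=1$ and $p=198$ gives the two rates stated in the introduction.
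\end{proof}

\end{document}
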